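# Almost Every Quasi-HMM Has an HMM Realization, and Most Have No Small One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output process of a finite hidden Markov model (HMM) has finite Hankel rank, that is, it has a quasi-HMM realization. The converse, conjectured by Gilbert, is false. This paper asks what happens for a typical process of rank $k$ over $d$ letters, under Lebesgue measure on the entries of its canonical quasi-HMM. We first show that the conjecture holds almost everywhere. For all $d$ and $k$, almost every such process has an HMM realization, and a minimal one can be computed from strings of length $2\lceil\log_d k\rceil+1$. The main theorem shows that this realization is usually enormous. For large $k$ and $\log^3k\le d\le k$, all but a fraction $e^{-k^2}$ of the processes need $\exp(d^{\Omega(1)})$ hidden states, even to reproduce the strings of polynomial length. When $d$ is a fixed power of $k$, the typical minimal order is $\exp(k^{\Theta(1)})$.

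## I. Introduction

### A. Background

A stationary process over the alphabet $[d]$ can have two kinds of finite state description. An HMM writes the probability of a string as a product of nonnegative matrices. A quasi-HMM allows real matrices, and its minimal order is the rank of the Hankel matrix of the process. How the two are related has been the central question of realization theory since Blackwell and Koopmans [2] and Gilbert [3].

Huang, Ge, Kakade and Dahleh [1] brought generic analysis to this question. For almost all HMMs of order $k$, they showed that the two minimal realizations have the same order and are equally easy to compute. Their genericity is with respect to the parameters of an HMM, so it presupposes that a small HMM exists. What the Hankel matrix reveals, however, is only a rank. We therefore carry out the generic analysis over *all processes of rank $k$*, and ask three questions.

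1. **(Existence)** Are the processes with no HMM realization exceptional, or do they have positive measure?
2. **(Informational complexity)** Which window of string probabilities is needed to find a minimal HMM?
3. **(Order)** How many states does that HMM usually have?

### B. Organization

Section II defines the uniform distribution on processes of rank $k$.

Section III treats existence. Gilbert conjectured that finite rank implies an HMM realization, and counterexamples were given in [4], [5]. A realization exists exactly when there is a suitable invariant polyhedral cone [6], [7]. Anderson [8] constructed realizations for processes known to come from an HMM. Vidyasagar [9] proved existence under $\alpha$-mixing, ultra-mixing and a further technical condition. For a single matrix, a dominant pole plays a similar role [10]. Theorem 1 shows that, outside a null set, finite rank alone suffices. Its proof is short once the right deformation of the parameter space is chosen.

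Section IV treats the order and contains most of the work. Earlier lower bounds concern specially built processes. For example, Fanizza, Lumbreras and Winter [11] use the location of eigenvalues to bound the order of noisy versions of the classical counterexamples. Minimal positive realization is also computationally hard in the worst case [12]. For typical processes we know of no earlier bound beyond $k$. Counting parameters gives nothing more, since $d$ nonnegative matrices of size $k$ already have as many parameters as the whole class. Theorem 2 gives the bound $\exp(d^{\Omega(1)})$. Thus the equivalence of the two realization problems found in [1] fails for nearly all processes of rank $k$, once the alphabet is moderately large.

The reason can be stated informally. A quasi-HMM stores a vector and applies linear maps to it. An HMM must round that vector to a finite set, and only contraction in the maps can absorb the rounding noise. Almost all of the volume lies where there is hardly any contraction.

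Proofs are in Appendix A, and the standard facts they use are in Appendix B.

## II. Generic realization problem formulation

### A. Preliminaries on HMMs and quasi-HMMs

Throughout, $d,k\ge2$ and $r=k-1$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The symbol $\operatorname{avg}_j$ is the average over $j\in[d]$. The letter $C$ denotes absolute constants. For matrices indexed by letters and a string $w=w_1\cdots w_n$, put $A_w=A_{w_n}\cdots A_{w_1}$.

**Definition 1 (HMM realization).** An HMM of order $m$ consists of nonnegative $m\times m$ matrices $T_1,\dots,T_d$ whose sum $Q$ is column stochastic, and a probability vector $\boldsymbol\pi=Q\boldsymbol\pi$. It realizes the process $P(w)=\mathbf 1^\top T_w\boldsymbol\pi$. The least order of an HMM realizing $P$ is denoted by $m(P)\le\infty$.

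Here $T_j(x',x)$ is the probability of emitting $j$ while moving from $x$ to $x'$. The models of [1], with $T_j=Q\,\mathrm{Diag}(O_{[j,:]})$, are a special case. Conversely, adding the next letter to the state gives a model of that form with at most $dm$ states. Our bounds therefore hold under either convention.

A process of rank $k$ has a minimal quasi-HMM realization $P(w)=u^\top A_wv$, in which $u$ and $v$ are left and right fixed vectors of $\sum_jA_j$. It is unique up to a change of basis [9]. As $u^\top v=1$, we may take $u=v=e_1$.

**Definition 2 (Quasi-HMM realization).** Let $\mathcal A$ be the affine space of tuples $A=(A_1,\dots,A_d)$ with
$$A_j=\begin{pmatrix}p_j&\alpha_j^\top\\ \beta_j&B_j\end{pmatrix},\quad B_j\in\mathbb R^{r\times r},\quad \sum_jp_j=1,\quad \sum_j\alpha_j=\sum_j\beta_j=0 .$$
A tuple is *valid* if $P(w)=e_1^\top A_we_1\ge0$ for all strings $w$. It then defines a stationary process.

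Lebesgue measure on $\mathcal A$, written $\mathrm{Leb}$, uses all entries except $p_d,\alpha_d,\beta_d$ as coordinates. A matrix $g\in GL_r$ acts by conjugating each $A_j$ with $\mathrm{Diag}(1,g)$. We call the result $g\cdot A$ *equivalent* to $A$.

Let $E$ have rows $e_1^\top A_1^i$ and let $F$ have columns $A_1^ie_1$, for $0\le i\le r$. Then
$$H=EF=\big(P(1^{i+i'})\big)_{0\le i,i'\le r}$$
is a block of the Hankel matrix. Its determinant is an integer polynomial of degree at most $k^2$ in the entries of $A_1$. It is nonzero when $A_1$ is a cyclic permutation. So $\det H\neq0$ almost everywhere, and then the rank is exactly $k$.

### B. Problem formulation

To count each process once, we use the controllable canonical form. Let
$$\Gamma(A)=[\beta_1,B_1\beta_1,\dots,B_1^{r-1}\beta_1],\qquad \mathcal C=\{A\in\mathcal A:\Gamma(A)=I\}.$$
If $f_1,\dots,f_r$ is the standard basis of $\mathbb R^r$, the condition says that $\beta_1=f_1$ and $B_1f_i=f_{i+1}$ for $i<r$. The other $(d-1)k^2$ coordinates are free. Let $\nu$ be Lebesgue measure on them. Column operations give $\det\Gamma(A)=\det F$, so every process of rank $k$ with $\det H\ne0$ has exactly one realization in $\mathcal C$.

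**Definition 3 (Uniformly random process).** Let $\Theta=\Theta^o_{(d,k)}$ be the set of valid tuples in $\mathcal C$ with $\det H\ne0$. A *uniformly random process of rank $k$* has law $\nu/\nu(\Theta)$ on $\Theta$.

Lemma 3 will show that $0<\nu(\Theta)<\infty$. The next lemma shows that $\nu$ does not depend on the choice of canonical form: it is Lebesgue measure with the change of basis divided out. Let $h(dg)=|\det g|^{-r}dg$, the two-sided Haar measure on $GL_r$.

**Lemma 1 (Invariance).** For every measurable $S\subseteq\mathcal A$,
$$\mathrm{Leb}(S)=\int_{\mathcal C}h\{g:g\cdot A\in S\}\,\nu(dA).\tag{1}$$

For a valid tuple, define
$$\mathcal K=\{z\in\mathbb R^k:e_1^\top A_wz\ge0\text{ for all }w\},\qquad \mathcal B=\{b\in\mathbb R^r:(1,b)\in\mathcal K\}.$$
The *belief chain*, introduced for HMMs by Blackwell [13], runs on $\{1\}\times\mathcal B$. From $z_{t-1}=z$ it emits $y_t=j$ with probability $p_j(z)=e_1^\top A_jz$ and moves to $z_t=A_jz/p_j(z)$.

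**Lemma 2 (Whitened realization).** Let $A$ be valid with $\det H\ne0$.

1. $\mathcal B$ is compact and convex, $\mathcal K$ is the cone over $\{1\}\times\mathcal B$, and $A_j\mathcal K\subseteq\mathcal K$.
2. Some equivalent tuple has a stationary belief chain with $\mathbb E z_0z_0^\top=I$. For that tuple and all $w\in[d]^n$,
$$A_w=\mathbb E\big[z_nz_0^\top\mathbf 1\{y_1\cdots y_n=w\}\big],\qquad\|A_w\|\le1.\tag{2}$$

For each process in $\Theta$ we fix one such tuple and chain, and call them *whitened*.

**Lemma 3 (Volume estimates).**

1. Let $S\subseteq\mathcal A$ be measurable. Consider the processes whose whitened tuple $A$ has this property: $S$ contains every equivalent $A'$ with $\max_j\|A_j'-A_j\|_F\le3k^{-4}$. They lie in a set of $\nu$-measure at most $k^{5k^2}\mathrm{Leb}(S)$.
2. Let $\mathcal D$ be a measurable set of tuples $(B_2,\dots,B_d)$. Suppose each of them admits a norm $|\cdot|$ on $\mathbb R^r$ with $\|b\|\le|b|\le k\|b\|$ and $|B_jb|\le(1-1/k)|b|/d$. Then $\nu(\Theta)\ge(dk)^{-10(k^2+2dk)}\operatorname{vol}(\mathcal D)$.
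3. We have $0<\nu(\Theta)<\infty$. For $0<t\le1$, a uniformly random process has $|\det H|<t^{k^2}$ with probability at most $(dk)^{Cdk^2}t$.

The problem is to determine $m(P)$ for a uniformly random $P$.

## III. Existence of HMM realizations

### A. Random restarts

For $0<\lambda<1$, define the *damped* tuple
$$A_j^{[\lambda]}=\mathrm{Diag}(1,\lambda I)A_j=\big(\lambda I+(1-\lambda)e_1e_1^\top\big)A_j .$$
After each letter, the damped process restarts from its stationary state with probability $1-\lambda$. Any positive rate of restarts produces an HMM.

**Lemma 4 (Restarts).** If $A$ is valid with $\det H\neq0$, then $A^{[\lambda]}$ is valid and has an HMM realization of order at most
$$\Big(\frac{3k}{1-\lambda}\Big)^k\frac1{|\det H|},$$
where $H$ belongs to the undamped tuple.

The proof places a polytope between $\lambda\mathcal B$ and $\mathcal B$, a device familiar from polyhedral Lyapunov functions [14], and then applies the cone construction of [6], [7].

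### B. Generic analysis

Damping maps valid tuples to valid tuples and multiplies volume by a constant that tends to one as $\lambda\to1$. Since the total volume is finite, almost every process is already the damped version of another.

**Theorem 1 (Generic existence).** For all $d,k\ge2$, almost every process of rank $k$ has an HMM realization. More precisely, for $0<\eta<1$, a uniformly random $P$ satisfies
$$m(P)\le\exp\big(Cdk^4\log(dk/\eta)\big)$$
with probability at least $1-\eta$.

By (1), the valid tuples with no HMM realization are also a Lebesgue null subset of $\mathcal A$. The first assertion therefore holds under every distribution on valid tuples that has a density.

> **Algorithm 1: Minimal HMM realization**
>
> *Input:* the exact probabilities of the strings of length $2\lceil\log_dk\rceil+1$.
>
> 1. Compute a minimal quasi-HMM by the spectral algorithm [1, Algorithm 1].
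> 2. For $m=k,k+1,\dots$, decide by quantifier elimination whether some HMM of order $m$ agrees with it on all strings of length at most $m+k$. Return the first one found.

**Corollary 1 (Window size).** In exact real arithmetic, Algorithm 1 terminates with a minimal HMM realization for almost every process of rank $k$.

The same window suffices for generic HMMs of order $k$, as conjectured in [1] and proved in [15].

### C. Existence of hard cases

For $k\ge3$, no bound in terms of $d$ and $k$ alone holds almost everywhere. Fix $m$, and take an orthogonal $r\times r$ matrix $U$ with an eigenvalue $\omega$ that is not a root of unity. The tuple $A_j=\mathrm{Diag}(1,\lambda U)/d$ maps the nonzero points of the cone $\{(s,b):\|b\|\le s\}$ into its interior, so all nearby tuples are valid.

A minimal realization is a subquotient of every other realization. Hence the eigenvalues of its sum $\sum_jA_j$ are eigenvalues of $Q$ for any realizing HMM. By compactness and the Perron–Frobenius theorem, the eigenvalues of stochastic matrices of size at most $m$ avoid a neighborhood of $\omega$. For $\lambda$ close to one, almost all tuples sufficiently near $A$ therefore have $m(P)>m$.

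This argument concerns a small corner of $\Theta$. The next section concerns nearly all of it.

## IV. Order of the minimal HMM realization

**Theorem 2 (Typical order).** There is an absolute constant $k_0$ such that the following holds for $k\ge k_0$ and $\log^3k\le d\le k$. Let $P$ be a uniformly random process of rank $k$. With probability at least $1-e^{-k^2}$, every HMM that agrees with $P$ on the strings of length $k^6$ has order at least
$$\exp\big(d^{1/1000}\big).$$
In particular, this is a lower bound on $m(P)$.

The bound is superpolynomial in $k$ as soon as $d$ exceeds a fixed power of $\log k$. For $d=\lceil k^a\rceil$ with $0<a\le1$, Theorems 1 and 2 give $m(P)=\exp(k^{\Theta(1)})$ with probability tending to one. We have not optimized the exponents.

In this section and its proofs, we assume $\log^3k\le d\le k$, take $k$ large, and set
$$\delta=d^{-1/25},\qquad V=\Big(\frac{2\pi e}{d^2k}\Big)^{dk^2/2}.$$
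Then $\delta\to0$, while each of $k^{-1/20}\log k$, $\sqrt{(\log k)/d}$ and $(\log k)^2/(d\delta^2)$ is $o(\delta)$.

### A. Preliminaries on Gaussian matrices

Let $\mathcal G$ be the set of tuples $(G_1,\dots,G_d)$ of $k\times k$ matrices with the following two properties.

**(G1)** For all $1\le n,s\le k^{1/20}$, every set $\mathcal S$ of $s$ strings of length $n$, and all choices of signs,
$$\Big\|\sum_{w\in\mathcal S}\pm G_w\Big\|\le8n\sqrt s .$$

**(G2)** The map $\Phi(X)=\operatorname{avg}_jG_jXG_j^\top$ satisfies $\|\Phi(X)-\frac{\operatorname{tr}X}kI\|_F\le\delta\|X\|_F$ for all $X$.

**Lemma 5 (Gaussian tuples).** Let the $G_j$ have independent $N(0,1/k)$ entries. Then $G\in\mathcal G$ with probability $1-o(1)$. For (G1), only $d\le k$ is needed.

Property (G1) is a finite-dimensional form of Haagerup's inequality [16]. We prove it by Gaussian conditioning, as in [17], which reduces it to the creation operator model of free probability [18].

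### B. Structure of a typical quasi-HMM

Tuples with $B_j$ slightly smaller than $G_j/d$ are valid, and this gives a lower bound on the total volume.

**Lemma 6 (Total volume).** $\nu(\Theta)\ge Ve^{-\delta dk^2}$.

For a matching upper bound, we cover all whitened tuples by a small number of ellipsoids. Measure the bias of a whitened chain by
$$\tau=\frac1k\,\mathbb E\Big[\|z_0\|^2\sum_j|p_j(z_0)-1/d|\Big]\in[0,2].$$
The greater the bias, the smaller the ellipsoid.

**Lemma 7 (Covering).** There is a set $\mathcal N$ of at most $e^{\delta dk^2}$ tuples $(W_1,\dots,W_d)$, with $0\prec W_j\preceq10I$, such that every whitened $A$ has a $W\in\mathcal N$ satisfying
$$\operatorname{avg}_j\|dA_jW_j^{1/2}\|_F^2\le(1+C\delta)k,\tag{3}$$
$$\operatorname{avg}_j\log\det W_j\ge(\tau^2/8-C\delta)k,\tag{4}$$
$$\operatorname{avg}_j\|I-W_j\|_*\le C(\tau+\delta)k.\tag{5}$$

The proof samples the belief distribution, in the manner of Rudelson [19]. Since the two volume estimates nearly agree, a typical process must resemble the Gaussian examples, and the resemblance extends to long products.

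**Theorem 3 (Typical structure).** With probability at least $1-e^{-\delta dk^2}$, the whitened tuple $A$ of a uniformly random process admits a $G\in\mathcal G$ such that, for all $1\le n\le k^{1/20}$,
$$\sum_{w\in[d]^n}\|A_w-d^{-n}G_w\|_*\le Cn^2\delta^{1/8}k.\tag{6}$$

### C. Consequences of a small HMM

An HMM of order $m$ writes every $A_w$ as a combination of the same $m^2$ rank-one matrices. We need control of the sizes of their factors. The next lemma provides it, by adapting Sarason's compression to a semi-invariant subspace [20] to a finite window.

**Lemma 8 (Balanced factorization).** Let $A$ be valid with $\det H\ne0$, let $n\ge1$, and put $L=1+\lfloor\log_2(k^k/(\det H)^2)\rfloor$. Suppose an HMM with states $x_t$ and letters $y_t$ agrees with $A$ on the strings of length $N\ge2k+nL$. Then there are vectors $\xi(x),\zeta(x)\in\mathbb R^k$ and a matrix $\Lambda\succ0$ such that
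$$A_w=\mathbb E\big[\xi(x_n)\zeta(x_0)^\top\mathbf 1\{y_1\cdots y_n=w\}\big]\quad\text{for all }w\in[d]^n,$$
$$\mathbb E\,\xi\xi^\top\preceq2\Lambda,\qquad\mathbb E\,\zeta\zeta^\top=\Lambda^{-1}.$$

By (G1), one rank-one matrix can be correlated with only $O(n^2)$ of the products $G_w$. By (6), $A_w$ is correlated with $G_w$ for a substantial fraction of the $d^n$ strings. So $m^2$ must be nearly $d^n$, which gives Theorem 2.

## V. Conclusion

Outside a null set, finite Hankel rank is necessary and sufficient for an HMM realization, and a logarithmic window determines a minimal one. Over alphabets of size $k^a$, however, a process described by $(d-1)k^2$ real numbers typically needs $\exp(k^{\Theta(1)})$ hidden states. Two questions are left open. Our lower bound needs a growing alphabet, mainly because of the cost of the cover in Lemma 7, so it does not determine the typical order for fixed $d$. It also concerns exact probabilities, and does not address approximation in total variation.

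## Appendix A. Proofs

**(Proof of Lemma 1)**

Since $\Gamma(g\cdot A)=g\Gamma(A)$, the action is a bijection from $GL_r\times\mathcal C$ onto $\{\det\Gamma\ne0\}$, a set of full measure. We compute its Jacobian.

For a tuple in the image put $g_i=B_1^{i-1}\beta_1$, so that $g=[g_1,\dots,g_r]$. The differentials satisfy $dg_{i+1}=(dB_1)g_i+B_1dg_i$. Hence the map $(\beta_1,B_1)\mapsto(g_1,\dots,g_{r+1})$ has Jacobian $|\det g|^r$. The free column of the canonical $B_1$ is $c=g^{-1}g_{r+1}$, so
$$d\beta_1\,dB_1=|\det g|^{1-r}\,dg\,dc.$$
For fixed $g$, the other $d-2$ free vectors $\beta_j$ contribute $|\det g|^{d-2}$. The $d-1$ free vectors $\alpha_j$ contribute $|\det g|^{1-d}$. The remaining coordinates contribute $1$. The product is $|\det g|^{-r}$. ∎

**(Proof of Lemma 2)**

The cone $\mathcal K$ is closed, convex and invariant, and contains $e_1$. For $z\in\mathcal K$, the nonnegative numbers $e_1^\top A_wz$ with $w\in[d]^n$ sum to $e_1^\top z$. So every entry of $Ez$ lies in $[0,e_1^\top z]$. As $E$ is invertible, $\mathcal B$ is bounded, and $e_1^\top z=0$ forces $z=0$. This proves the first part. It also shows that $A_jz=0$ whenever $p_j(z)=0$. Consequently
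$$\mathbb E\big[z_n\mathbf 1\{y_1\cdots y_n=w\}\mid z_0\big]=A_wz_0.\tag{7}$$

The transition kernel preserves continuous functions on a compact space. Start the chain at $e_1$ and take a weak limit point of the time averages of its laws. This law is stationary, and its mean is $e_1$ because $\sum_jA_je_1=e_1$.

The span of its support contains $e_1$ and, by (7), is invariant under every $A_j$. It therefore contains the columns of $F$ and equals $\mathbb R^k$. Writing $z_0=(1,b)$, we see that $b$ has mean zero and nonsingular covariance. Choose $g$ to make the covariance $I$. Multiplying (7) by $z_0^\top$ and taking expectations gives the identity in (2). The norm bound follows from Cauchy–Schwarz. ∎

**(Proof of Lemma 3)**

*Part 1.* Let $\mathcal U$ be the set of $g$ such that all entries of $g-I$ are at most $k^{-5}$ in absolute value. Then $|\det g|\le2^r$ on $\mathcal U$, so $h(\mathcal U)\ge k^{-5k^2}$. Since $\|A_j\|\le1$, the action of $g\in\mathcal U$ moves $A_j$ by at most $3\|g-I\|_F\le3k^{-4}$. For the processes in question, the set inside the integral in (1) thus contains a right translate of $\mathcal U$. Markov's inequality gives the claim.

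*Part 2.* Put $a=(dk)^{-10}$. Take $\beta_1=af_1$, $B_1f_i=af_{i+1}$ for $i<r$, and $(B_2,\dots,B_d)\in\mathcal D$. There are at most $2dk$ other coordinates. Let each $p_j$ among them range over $1/d+[-a,a]$, and the rest over $[-a,a]$. For $|b|\le1$ and every $j$,
$$|\beta_j+B_jb|\le\frac{1-1/k}d+dk^2a\le\frac1d-dka\le p_j+\alpha_j^\top b .$$
So the cone $\{(s,b):|b|\le s\}$ is invariant, and the tuple is valid.

These tuples lie in $g\cdot\mathcal C$ for $g=\mathrm{Diag}(a,a^2,\dots,a^r)$. On the free coordinates, the action of $g$ has determinant
$$(a^{-r^2}\det g)\,(\det g)^{d-2}\,(\det g)^{1-d}=a^{-r^2},$$
where the factors come from the last column of $B_1$, the $\beta_j$ and the $\alpha_j$. Hence $\nu(\Theta)\ge a^{r^2+2dk}\operatorname{vol}(\mathcal D)$.

*Part 3.* Part 2 with $\mathcal D=[-a,a]^{(d-1)r^2}$ gives $\nu(\Theta)\ge(dk)^{-Cdk^2}$. Part 1, with $S$ the cube of tuples whose coordinates lie in $[-2,2]$, gives $\nu(\Theta)<\infty$. Equivalent tuples have the same $H$, so we may also apply Part 1 to the portion of this cube where $|\det H|<t^{k^2}$. By Lemma 9, that portion has measure at most $4^{dk^2}k^2t$. ∎

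**(Proof of Lemma 4)**

Damping commutes with the action of $GL_r$. Choose the basis in which $e_1^\top A_1^i=(P(1^i),f_i^\top)$ for $1\le i\le r$. Then $\det E=1$. For $b\in\mathcal B$ we have $P(1^i)+b_i\in[0,1]$, so $\mathcal B\subseteq[-1,1]^r$.

Write $A_we_1=(P(w),\gamma_w)$. Both of the vectors
$$(1,\gamma_w)=A_we_1+(1-P(w))e_1,\qquad(1,-\gamma_w)=\sum_{w'\ne w,\ |w'|=|w|}A_{w'}e_1+P(w)e_1$$
belong to $\mathcal K$. Hence $\mathcal B$ contains $D=\operatorname{conv}\{\pm\gamma_{1^i}:1\le i\le r\}$, whose volume is $2^r|\det H|/r!$.

Choose a maximal set $b_1,\dots,b_m\in\mathcal B$ whose pairwise differences lie outside $(1-\lambda)D$. The sets $b_i+\frac{1-\lambda}2D$ are disjoint and lie in $[-3/2,3/2]^r$. Comparing volumes gives the stated bound on $m$. Let $\mathcal P$ be the convex hull of the $b_i$. Maximality gives $\mathcal B\subseteq\mathcal P+(1-\lambda)\mathcal B$, and comparing support functions gives
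$$\lambda\mathcal B\subseteq\mathcal P\subseteq\mathcal B .$$

Let $Z$ have columns $(1,b_i)$. The matrix $A_j^{[\lambda]}$ sends each column into the cone over $\{1\}\times\lambda\mathcal B$. Therefore $A_j^{[\lambda]}Z=ZT_j$ for some $T_j\ge0$. Summing over $j$ and reading the first row shows that $Q=\sum_jT_j$ is column stochastic.

As $0\in\mathcal P$, there is a probability vector $\boldsymbol\pi_0$ with $Z\boldsymbol\pi_0=e_1$. Then $ZQ^t\boldsymbol\pi_0=e_1$ for all $t$. The Cesàro limit $\boldsymbol\pi$ of $Q^t\boldsymbol\pi_0$ is stationary and satisfies $Z\boldsymbol\pi=e_1$. Finally,
$$e_1^\top A_w^{[\lambda]}e_1=e_1^\top ZT_w\boldsymbol\pi=\mathbf 1^\top T_w\boldsymbol\pi .\qquad∎$$

**(Proof of Theorem 1)**

Damping is a bijection of $\mathcal A$. It commutes with $GL_r$, preserves the condition $\det\Gamma\ne0$, and multiplies $\mathrm{Leb}$ by $\lambda^J$, where $J=dr^2+(d-1)r\le dk^2$.

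Let $\mathcal E\subseteq\Theta$ be measurable, and let $\mathcal E'$ be the set of canonical forms of its damped tuples. Fix $\mathcal U\subseteq GL_r$ with $h(\mathcal U)=1$, and apply (1) to $S=\mathcal U\cdot\mathcal E$ and to its damped image. By right invariance of $h$, their measures are $\nu(\mathcal E)$ and $\nu(\mathcal E')$. Hence $\nu(\mathcal E')=\lambda^J\nu(\mathcal E)$.

Take $\lambda=1-\eta/(2dk^2)$. Let $\mathcal E=\{|\det H|\ge t^{k^2}\}$, with $t=\frac\eta2(dk)^{-Cdk^2}$ and $C$ as in Lemma 3. By Lemma 4, $\mathcal E'\subseteq\Theta$ up to a null set. Its probability is at least $(1-\eta/2)^2\ge1-\eta$, and its members satisfy
$$m(P)\le(6dk^3/\eta)^k\,t^{-k^2}.$$
This is the stated bound. Letting $\eta\to0$ gives the first assertion. ∎

**(Proof of Corollary 1)**

Let $\ell=\lceil\log_dk\rceil$. By [1, Lemma 1], Step 1 is correct if the columns $A_we_1$ and the rows $e_1^\top A_w$, for $w\in[d]^\ell$, both span $\mathbb R^k$. Each condition holds almost everywhere if it holds at one point of $\mathcal A$. Since transposition preserves $\mathcal A$, it is enough to treat the columns.

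There are $d^\ell-1\ge r$ pairs $(u,j)$ with $|u|<\ell$ and $j<d$. Assign $f_1,\dots,f_r$ to the first $r$ pairs, in order of length. Choose the $\beta_j$ and $B_j$ so that $B_u\beta_j$ is the vector assigned to $(u,j)$. By induction on $|u|$, the span of $\{A_we_1:|w|\le\ell\}$ contains $e_1$ and every $(0,B_u\beta_j)$, so it is $\mathbb R^k$. Because $\sum_jA_je_1=e_1$, the strings of length exactly $\ell$ give the same span.

Linear realizations of orders $m$ and $k$ that agree up to length $m+k$ agree everywhere, since the reachable space of their direct sum stabilizes by then. So Step 2 stops at $m=m(P)$, which is almost surely finite by Theorem 1. ∎

**(Proof of Lemma 5)**

The mean of $\Phi$ is the map $X\mapsto\frac{\operatorname{tr}X}kI$. Lemma 10(2), applied to the matrices $G_j\otimes G_j$, gives $\mathbb E\|\Phi-\mathbb E\Phi\|\le C\sqrt{(\log k)/d}=o(\delta)$. This proves (G2).

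For (G1), fix $X=\sum_{w\in\mathcal S}c_wG_w$ with $c_w=\pm1$, a coordinate vector $e$, and $p=\lceil\log k\rceil$. The vector $(X^\top X)^pe$ can be computed with at most $M=2pns$ multiplications of a vector by some $G_j$ or $G_j^\top$. We reveal the matrices only as this computation requires.

*Conditioning.* Let $P_j$ and $P_j'$ be the orthogonal projections onto the spans of the vectors multiplied so far by $G_j$ and by $G_j^\top$. We maintain a decomposition
$$G_j=U_j+U_j'^\top+(I-P_j')G_j(I-P_j),$$
starting from $U_j=U_j'=0$. Suppose $G_j$ is to be applied to a vector $x$ outside the range of $P_j$. Let $q$ be the unit vector along $(I-P_j)x$. Reveal $v=(I-P_j')G_jq$, add $vq^\top$ to $U_j$, and add $qq^\top$ to $P_j$. Multiplications by $G_j^\top$ are handled symmetrically.

By induction, given everything revealed, the last terms of these decompositions are independent Gaussian matrices compressed by the indicated projections. Thus each new $v$ is conditionally a $N(0,I/k)$ vector projected onto a subspace of codimension at most $M$. Gaussian and $\chi^2$ tail bounds show that, except with probability $CM^2e^{-\sqrt k/C}$, the Gram matrix of all the revealed vectors is entrywise within $k^{-1/4}$ of the identity.

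At the end, put $\hat G_j=U_j+U_j'^\top$ and $\hat X=\sum c_w\hat G_w$. Replacing $G_j$ by $\hat G_j$ changes none of the multiplications performed. Hence $(X^\top X)^pe=(\hat X^\top\hat X)^pe$.

*The model.* By polar decomposition, the matrix of revealed vectors is within $Mk^{-1/4}$, in operator norm, of a matrix with orthonormal columns. Using those columns in $U_j,U_j'$ gives partial isometries $S_j,S_j'$ whose ranges are mutually orthogonal. The matrices $R_j=S_j+S_j'^\top$ satisfy $\|\hat G_j-R_j\|\le\epsilon$, where $\epsilon=2Mk^{-1/4}$.

Since $S_j'^\top S_i=0$,
$$R_w=\sum_{i=0}^nS_{w_n}\cdots S_{w_{i+1}}\,S_{w_i}'^\top\cdots S_{w_1}'^\top .$$
Fix $i$ and sum the $i$th term against $c_w$. The result is a product of three factors: a block row of products of the $S_j$, the array $(c_w)$ reshaped as a matrix and tensored with $I$, and a block column of products of the $S_j'^\top$. The outer factors are contractions, because $\sum_jS_jS_j^\top\preceq I$ and $\sum_jS_j'S_j'^\top\preceq I$. The middle factor has norm at most $\sqrt s$. Therefore $\|\sum c_wR_w\|\le(n+1)\sqrt s$. Likewise $\|R_u\|\le|u|+1$ for each string $u$.

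Expanding $\hat G_w$ around $R_w$ now gives
$$\|\hat G_w-R_w\|\le(n+1)\big[(1+(n+1)\epsilon)^n-1\big]\le(n+1)/\sqrt s,$$
since $n^2\sqrt s\,\epsilon\le Ck^{9/40-1/4}\log k\to0$. So $\|\hat X\|\le2(n+1)\sqrt s$.

*Union bound.* If this holds for all $k$ choices of $e$, then
$$\|X\|^{2p}\le\operatorname{tr}(X^\top X)^p\le k\big(2(n+1)\sqrt s\big)^{2p},$$
and so $\|X\|\le8n\sqrt s$. There are at most $\exp(Ck^{1/10}\log k)$ choices of $n$, $s$, $\mathcal S$, the signs and $e$. The total failure probability is $o(1)$. ∎

**(Proof of Lemma 6)**

Apply Lemma 5 in dimension $r$ to the letters $2,\dots,d$. The set $\mathcal G_0$ of tuples satisfying (G1) has Gaussian measure at least $1/2$. With $M=(d-1)r^2$, Lemma 11(2) gives
$$\operatorname{vol}(\mathcal G_0)\ge\tfrac14(2\pi e/r)^{M/2}e^{-\sqrt{2M}}.$$
Let $n=\lfloor r^{1/20}\rfloor$ and $\lambda=(8n)^{-1/n}$. Then $\lambda\le1-1/k$ and $\log(1/\lambda)=o(\delta)$. For $G\in\mathcal G_0$, define
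$$|b|=\max_{0\le|w|<n}\lambda^{|w|}\|G_wb\| .$$
We have $\|b\|\le|b|\le8n\|b\|\le k\|b\|$. Also $|\lambda G_jb|\le|b|$, because $\lambda^n\|G_w\|\le1$ when $|w|=n$.

Hence Lemma 3(2) applies to $\mathcal D=(\lambda^2/d)\mathcal G_0$. Taking logarithms,
$$\log\nu(\Theta)\ge\log V-2dk^2\log(1/\lambda)-Ck^2\log k\ge\log V-\delta dk^2 .\qquad∎$$

**(Proof of Lemma 7)**

Draw $M=\lceil Ck\delta^{-2}\log k\rceil$ independent points $z^{(i)}$ from the stationary law reweighted by $\|z\|^2/k$. Put
$$u_i=\frac{z^{(i)}}{\|z^{(i)}\|},\qquad t_{ij}=d\,p_j(z^{(i)}),\qquad\omega_{ij}=\frac1{\max(t_{ij},1/8)},$$
$$\Sigma=\frac kM\sum_iu_iu_i^\top,\qquad W_j=\frac kM\sum_i\omega_{ij}u_iu_i^\top,\qquad\hat\tau=\operatorname{avg}_{i,j}|t_{ij}-1| .$$
The means of $\Sigma$ and $\hat\tau$ are $I$ and $\tau$. By Lemma 10(1) and Hoeffding's inequality, $\|\Sigma-I\|\le\delta$ and $|\hat\tau-\tau|\le\delta$, except with probability $2/k$.

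The mean of the left side of (3) is at most
$$\sum_j\mathbb E\frac{\|A_jz_0\|^2}{p_j(z_0)}=\mathbb E\|z_1\|^2=k,$$
where $0/0=0$. By Markov's inequality, the left side is at most $(1+\delta)k$ with probability at least $\delta/2>2/k$. Fix a sample with all three properties.

Since $1/d\le\omega_{ij}\le8$, we have $I/(2k)\preceq W_j\preceq9I$. The inequality $|\omega_{ij}-1|\le8|t_{ij}-1|$ gives $\operatorname{avg}_j\|W_j-\Sigma\|_*\le8k\hat\tau$, and (5) follows.

For (4), let $\tilde u_i=\sqrt{k/M}\,\Sigma^{-1/2}u_i$, so that $\sum_i\tilde u_i\tilde u_i^\top=I$. Apply concavity of the logarithm to each eigenvalue of $\sum_i\omega_{ij}\tilde u_i\tilde u_i^\top$. This gives
$$\log\det W_j\ge\log\det\Sigma+\sum_i\|\tilde u_i\|^2\log\omega_{ij}.$$
For every $t\ge0$,
$$t-1-\log\max(t,1/8)\ge(\sqrt t-1)^2 .$$
For $t\ge1/8$ this is the inequality $\log t\le2(\sqrt t-1)$. For $t<1/8$ the left side exceeds $1$. Since $\operatorname{avg}_jt_{ij}=1$, we obtain
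$$\operatorname{avg}_j\log\omega_{ij}\ge\operatorname{avg}_j(\sqrt{t_{ij}}-1)^2\ge\tfrac14\big(\operatorname{avg}_j|t_{ij}-1|\big)^2,$$
where the last step is Cauchy–Schwarz. Now use $\|\tilde u_i\|^2\ge k/(2M)$, $\log\det\Sigma\ge-2\delta k$ and convexity of the square. This proves (4).

Finally, round the $M(k+d)$ numbers that specify the $u_i$ and $\omega_{ij}$ to multiples of $k^{-10}$. Each $W_j$ changes by a factor $1\pm Ck^{-7}$ in the semidefinite order, which preserves (3)–(5). Let $\mathcal N$ consist of the rounded tuples that arise. Then
$$\log|\mathcal N|\le CMk\log k\le Ck^2\delta^{-2}\log^2k\le\delta dk^2 .\qquad∎$$

**(Proof of Theorem 3)**

For a whitened $A$, take $W$ from Lemma 7 and put $X_j=dA_jW_j^{1/2}$. Let $K$ be a large absolute constant. Call $A$ *regular* if $\tau^2\le K\delta$ and some $G\in\mathcal G$ satisfies
$$\operatorname{avg}_j\|X_j-G_j\|_F^2\le K\delta k .\tag{8}$$

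*Step 1: irregular tuples are rare.* In this step the constants $C$ do not depend on $K$. Let $S'\subseteq\mathbb R^{dk^2}$ be the open set of all tuples $A'$ with $\max_j\|A_j'-A_j\|_F<k^{-3}$ for some irregular $A$.

Use the $W$ of that $A$, and put $X_j'=dA_j'W_j^{1/2}$. Then $\|X_j'-X_j\|_F\le4k^{-2}$. By (3), $X'$ lies in the ball $\sum_j\|X_j'\|_F^2\le(1+C\delta)dk$. On this ball, the density of independent $N(0,1/k)$ entries is at least $(2\pi e/k)^{-dk^2/2}e^{-C\delta dk^2}$. The linear map $A'\mapsto X'$ has determinant $d^{dk^2}\prod_j(\det W_j)^{k/2}$. For each fixed $W$, there are two cases.

- If $\tau^2>K\delta$, then (4) shows that the preimage of the whole ball has volume at most $Ve^{(C-K/16)\delta dk^2}$.
- If (8) fails for every $G\in\mathcal G$, then $X'$ has squared distance at least $K\delta dk/2$ from $\mathcal G$. By Lemmas 5 and 11(1), such points have Gaussian measure at most $e^{-K\delta dk^2/4}$. By (4), those in the ball have a preimage of volume at most $Ve^{(C-K/4)\delta dk^2}$.

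Summing over $\mathcal N$ gives $\operatorname{vol}(S')\le Ve^{(C-K/16)\delta dk^2}$.

Define $S\subseteq\mathcal A$ in the same way, with radius $4k^{-4}$. Changing each of the $2k-1$ dependent entries of a point of $S$ by at most $k^{-5}$ gives a point of $S'$. Hence $\mathrm{Leb}(S)\le k^{10k}\operatorname{vol}(S')$. By Lemma 3(1), for large $K$ the irregular processes lie in a set of measure at most $Ve^{-2\delta dk^2}$. By Lemma 6, their probability is at most $e^{-\delta dk^2}$.

From now on $K$ is fixed, $A$ is regular, and $G$ satisfies (8). Note that $\tau\le C\delta^{1/2}$ and $\|G_j\|\le8$.

*Step 2: single letters.* Put $D_j=I-W_j^{1/2}$. Then $\|D_j\|\le3$ and $\|D_j\|_F^2\le\|I-W_j\|_*$. By (5),
$$\mathbb E\|D_{y_1}z_0\|^2=\mathbb E\sum_jp_j(z_0)\|D_jz_0\|^2\le\operatorname{avg}_j\|D_j\|_F^2+9k\tau\le C\delta^{1/2}k .$$
By (2) and Cauchy–Schwarz,
$$\sum_j\|A_jD_j\|_*\le\mathbb E\,\|z_1\|\,\|D_{y_1}z_0\|\le C\delta^{1/4}k.$$
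Since $A_j=X_j/d+A_jD_j$ and $\|\cdot\|_*\le\sqrt k\|\cdot\|_F$, (8) now gives
$$\sum_j\|A_j-G_j/d\|_*\le C\delta^{1/4}k .\tag{9}$$

*Step 3: the belief chain follows $G$.* Let $a=\operatorname{avg}_j\|G_j\|_F^2=\operatorname{tr}\Phi(I)$. By (G2), $a\ge(1-\delta)k$. By (2) and (9),
$$\begin{aligned}\mathbb E\|z_1-G_{y_1}z_0\|^2&=k-2\sum_j\langle A_j,G_j\rangle+\mathbb E\sum_jp_j(z_0)\|G_jz_0\|^2\\&\le k-2a+C\delta^{1/4}k+a+64k\tau\ \le\ C\delta^{1/4}k .\end{aligned}$$
Define $\rho(z)=\sum_j\|(A_j-G_j/d)z\|$. Inserting $p_j(z)G_jz$ in each term gives
$$\rho(z_0)\le\mathbb E\big[\|z_1-G_{y_1}z_0\|\bigm|z_0\big]+8\|z_0\|\sum_j|p_j(z_0)-1/d| .$$
The last sum is at most $2$, so $\mathbb E\rho(z_0)^2\le C\delta^{1/4}k+Ck\tau\le C\delta^{1/4}k$.

*Step 4: long strings.* Write $w_{<t}$ and $w_{>t}$ for the parts of $w$ before and after position $t$. Then
$$A_w-d^{-n}G_w=\sum_{t=1}^nd^{-(n-t)}G_{w_{>t}}\,(A_{w_t}-G_{w_t}/d)\,A_{w_{<t}} .$$
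Use $\|G_{w_{>t}}\|\le8n$, and expand $A_{w_{<t}}$ by (2). The nuclear norms of the $t$th terms, summed over $w$, are then at most
$$8n\,\mathbb E\big[\rho(z_{t-1})\|z_0\|\big]\le Cn\delta^{1/8}k,$$
by stationarity and Cauchy–Schwarz. Summing over $t$ proves (6). ∎

**(Proof of Lemma 8)**

Delete the states of stationary probability zero. Give $\mathbb R^m$ the inner product $\sum_xa_xb_x/\boldsymbol\pi_x$, and let $*$ denote adjoints. Let $E'$ have rows $\mathbf 1^\top T_1^i$ and let $F'$ have columns $T_1^i\boldsymbol\pi$, for $0\le i\le r$. Put $\varphi=E^{-1}E'$. Agreement of the probabilities gives
$$\varphi T_u\boldsymbol\pi=A_ue_1\qquad\text{for }|u|\le N-r.\tag{10}$$

Let $P_t$ be the orthogonal projection onto $\mathcal R_t=\operatorname{span}\{T_u\boldsymbol\pi:|u|\le t\}$. The matrices $\Lambda_t=\varphi P_t\varphi^*$ increase with $t$. We bound their total growth.

The entries of $E'$ lie in $[0,1]$, so the diagonal entries of $E'E'^*$ are at most $1$. Hadamard's inequality gives $\det\Lambda_t\le(\det E)^{-2}$. The columns of $F'$ lie in $\mathcal R_r$. They have norm at most $1$, since $0\le T_1^i\boldsymbol\pi\le\boldsymbol\pi$. Thus $F'F'^*\preceq kP_r$, and so $\Lambda_r\succeq FF^\top/k$. Therefore
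$$\det\Lambda_t/\det\Lambda_r\le k^k/(\det H)^2<2^L .$$
Some $t\in\{r,r+n,\dots,r+(L-1)n\}$ must then have $\det\Lambda_{t+n}\le2\det\Lambda_t$. All eigenvalues of $\Lambda_t^{-1}\Lambda_{t+n}$ are at least $1$, so $\Lambda_{t+n}\preceq2\Lambda_t$.

Put $\Lambda=\Lambda_t$ and $\iota=P_t\varphi^*\Lambda^{-1}$. The range of $\iota$ lies in $\mathcal R_t$, and $\varphi\iota=I$. Since $t+n\le N-r$, (10) gives
$$A_w=\varphi P_{t+n}T_w\,\iota\qquad\text{for }w\in[d]^n .$$
Let $\xi(x)$ be column $x$ of $\varphi P_{t+n}$. Let $\zeta(x)^\top$ be row $x$ of $\iota$, divided by $\boldsymbol\pi_x$. The last display is then the required expectation. Moreover, $\mathbb E\xi\xi^\top=\Lambda_{t+n}$ and $\mathbb E\zeta\zeta^\top=\iota^*\iota=\Lambda^{-1}$. ∎

**(Proof of Theorem 2)**

By Theorem 3 and Lemma 3(3), with probability at least $1-e^{-\delta dk^2}-e^{-dk^2}\ge1-e^{-k^2}$, the whitened tuple satisfies both (6) and
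$$\log(1/|\det H|)\le Ck^5\log k .$$
Fix such a tuple and its $G$, and put $n=\lfloor d^{1/1000}\rfloor$. Suppose an HMM of order $m$ agrees with $P$ on strings of length $k^6$. Since $2k+nL\le k^6$, Lemma 8 supplies $\xi$, $\zeta$ and $\Lambda$.

Let $\Pi$ be the projection onto eigenvectors of $\Lambda$ for its $\lfloor k/2\rfloor$ largest eigenvalues, and let $\sigma$ be the smallest of those eigenvalues. Put $\xi'=(I-\Pi)\xi$ and $\zeta'=\Pi\zeta$. Then $\mathbb E\|\xi'\|^2\le2\sigma\lceil k/2\rceil$ and $\mathbb E\|\zeta'\|^2\le\lfloor k/2\rfloor/\sigma$. Hence
$$\mathbb E\,\|\xi'(x_n)\|\,\|\zeta'(x_0)\|\le k .\tag{11}$$
We estimate the correlation of $A_w$ with $Y_w=(I-\Pi)G_w\Pi$ in two ways.

*Upper estimate.* Let $s=(160n)^2$, which is at most $k^{1/20}$. For a fixed pair of states $x,x'$, fewer than $s$ strings $w\in[d]^n$ satisfy
$$|\xi'(x')^\top G_w\zeta'(x)|>\tfrac1{20}\|\xi'(x')\|\,\|\zeta'(x)\| .$$
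Otherwise a signed sum of $s$ of the $G_w$ would have norm greater than $s/20=8n\sqrt s$, contrary to (G1). Let $\mathcal S$ be the union of these sets of strings over all pairs of states, so that $|\mathcal S|\le m^2s$. By Lemma 8 and (11),
$$\sum_{w\notin\mathcal S}\langle A_w,Y_w\rangle\le k/20 .\tag{12}$$

*Lower estimate.* The map $\Phi_0(X)=\frac{\operatorname{tr}X}kI$ is an orthogonal projection. So (G2) gives $\|\Phi^n-\Phi_0\|\le(1+\delta)^n-1\le2n\delta$, and
$$d^{-n}\sum_w\langle G_w,Y_w\rangle=\langle I-\Pi,\Phi^n(\Pi)\rangle\ge\frac{\lfloor k/2\rfloor\lceil k/2\rceil}k-n\delta k\ge\frac k5 .$$
Also $\|Y_w\|\le8n$ and $\langle G_w,Y_w\rangle=\|Y_w\|_F^2\le64n^2k$. Removing the strings in $\mathcal S$ and applying (6),
$$\sum_{w\notin\mathcal S}\langle A_w,Y_w\rangle\ge k\Big(\frac15-\frac{64n^2m^2s}{d^n}-Cn^3\delta^{1/8}\Big).\tag{13}$$

Finally, $n^3\delta^{1/8}\le d^{-1/500}\to0$. Comparing (12) and (13) gives $m^2\ge d^n/(Cn^4)$. For large $k$, this implies $\log m\ge2n\ge d^{1/1000}$. ∎

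## Appendix B. Auxiliary lemmas

**Lemma 9 (Small values of a polynomial).** Let $f$ be a nonzero integer polynomial of degree at most $D$, and let $x$ be uniform on $[-2,2]^M$. For $0<t\le1$, we have $\Pr(|f(x)|<t^D)\le Dt$.

*Proof.* Induct on $M$, the case $M=0$ being trivial. Let $f$ have degree $q$ in its last variable, with leading coefficient $f_1$. By induction, $|f_1|\ge t^{D-q}$ except with probability $(D-q)t$. Given the other variables, the last one is within $t$ of one of the $q$ complex roots with probability at most $qt$. Outside these two events, $|f|\ge t^D$. ∎

**Lemma 10 (Matrix concentration [21]).**

1. Let $X_1,\dots,X_M$ be independent $k\times k$ matrices with $0\preceq X_i\preceq kI$ and $\mathbb EX_i=I$. For $0<\delta<1$, their average is within $\delta$ of $I$ in operator norm, except with probability $2ke^{-\delta^2M/(3k)}$.
2. For independent random $q\times q$ matrices $X_j$,
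$$\mathbb E\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|\le C\Big(\log(2q)\sum_j\mathbb E\|X_j\|^2\Big)^{1/2}.$$

The second part is the matrix Khintchine inequality after symmetrization. We use it with the standard bound $\mathbb E\|G_j\|^4\le C$.

**Lemma 11 (Gaussian measure).** Let $x\sim N(0,\sigma^2I_M)$, and let $S$ satisfy $\Pr(x\in S)\ge1/2$.

1. For $t>0$, $\Pr(\operatorname{dist}(x,S)\ge t)\le e^{-t^2/(2\sigma^2)}$.
2. $\operatorname{vol}(S)\ge\frac14(2\pi e\sigma^2)^{M/2}e^{-\sqrt{2M}}$.

*Proof.* The first part is Gaussian isoperimetry [22]. For the second, Chebyshev's inequality gives $\|x\|^2\ge\sigma^2(M-2\sqrt{2M})$ with probability at least $3/4$. This event meets $S$ in probability at least $1/4$, and on it the density is at most $(2\pi e\sigma^2)^{-M/2}e^{\sqrt{2M}}$. ∎
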